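# A SHARP INTEGRABILITY THRESHOLD FOR PSEUDOLINEAR $n$-SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A pseudolinear $n$-set function, defined on all $n$-tuples of measurable subsets of a finite atomless measure space, is shown to be linear fractional if its Morris–Corley derivative violates the tail condition $\mu\{|f|>y\}=o(y^{-2})$ at a dense set of points. Examples show that both the tail condition and the density requirement are sharp, and the result is applied to vector optimization problems with such objectives.

## 1. INTRODUCTION AND PRELIMINARIES

In this paper we ask how the integrability of the derivative restricts the form of a pseudolinear $n$-set function. Bhatia and Kumar[3] introduced these functions and gave two examples. Both are built from arbitrary $L_1$ densities and both are linear fractional, the second after cancellation of a common factor. With square integrable densities, other examples are easy to write down. We prove that there are no others once the derivative, on a dense set, fails a condition slightly weaker than square integrability. We also determine which linear fractional functions occur. This reveals a missing hypothesis in Example 2.1 of [3].

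For point functions, characterizations of pseudolinearity were given by Chew and Choo[5], Rapcsák[11] and, recently, Ivanov[8]. Like the characterization in [3], they describe the whole class, which is much larger than the linear fractional one. Bolker[4] used order axioms to characterize the set functions that are ordered like quotients of measures. The nearest analogue of our result is the classical fact that a Fréchet differentiable superposition operator on $L_2$ is affine (Appell and Zabrejko[1]; see Väth[12] for related degeneracy results). There a formula for the operator is given in advance. Here no formula is given, the derivatives may a priori span an infinite dimensional space, and their continuity is not assumed. We know of no earlier result of this kind for set functions.

We fix a finite atomless measure space $(X,\mathcal A,\mu)$ and write $\langle f,u\rangle=\int fu\,d\mu$. The space $\mathcal A^n$ carries the pseudometric $d(R,S)=[\sum_i\mu^2(R_i\Delta S_i)]^{1/2}$, in which it is complete and path connected.

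*Definition 1.1* (Morris[10], Corley[6]) — $F:\mathcal A^n\to\mathbb R$ is differentiable at $S$ if there is $DF_S=(D_1F_S,\dots,D_nF_S)\in L_1^n$ such that
$$F(R)=F(S)+L_S(R)+o(d(R,S)),\qquad L_S(R)=\sum_{i=1}^n\langle D_iF_S,I_{R_i}-I_{S_i}\rangle .$$

*Definition 1.2* (Bhatia and Kumar[3]) — $F$ is pseudolinear on $\mathcal A^n$ if it is differentiable everywhere and, for all $R,S$,
$$F(R)<F(S)\Rightarrow L_S(R)<0,\qquad F(R)>F(S)\Rightarrow L_S(R)>0 .$$
A positive function $p$ with $F(R)-F(S)=p(R,S)L_S(R)$ is a proportional function of $F$.

An $n$-tuple of sets is a single subset of the disjoint union of $n$ copies of $X$, and $d$ is equivalent to the measure of the symmetric difference there. We make this identification and use the notation of the case $n=1$. A set is identified with its characteristic function, $\|\cdot\|$ is the $L_1$ norm, and $d(R,S)=\|R-S\|$.

A function $\xi(u)=c+\langle f,u\rangle$ on $L_\infty$, with $f\in L_1$, is called *affine* with *density* $f$. It is determined by its values on sets. A set function is *linear fractional* if it equals $\varphi/\tau$, where $\varphi,\tau$ are affine and $\tau>0$ on sets.

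*Definition 1.3* — For $f\in L_1$ let $\omega_f(\delta)=\sup\{\int_E|f|\,d\mu:\mu(E)\le\delta\}$. We call $f$ *light* if $\omega_f(\delta)=o(\sqrt\delta)$ as $\delta\to0$, and *heavy* otherwise.

By decreasing rearrangement, $f$ is light exactly when $\mu\{|f|>y\}=o(y^{-2})$ as $y\to\infty$. The light functions form a vector space which contains $L_2$ and lies in $L_p$ for $1\le p<2$. An $n$-tuple is heavy exactly when one of its components is heavy.

A function $f$ is heavy if and only if there are $\gamma>0$ and sets $E_k$ with
$$0<\sigma_k:=\sqrt{\mu(E_k)}\to0,\qquad |\langle f,E_k\rangle|\ge\gamma\sigma_k. \tag{1.1}$$
The $E_k$ can be taken disjoint: pass to a sparse subsequence, remove the later sets from each earlier one, and halve $\gamma$.

Let $C=\{u\in L_\infty:0\le u\le1\}$ be the family of ideal sets of Aumann and Shapley[2]. We call $u$ *inner* if $\rho\le u\le1-\rho$ for some $\rho>0$, and *simple* if it takes finitely many values. Affine functions are $L_1$-continuous on $C$. For a fixed set $S$, the distance $\|u-S\|=\mu(S)+\langle1-2I_S,u\rangle$ is itself affine on $C$.

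*Lemma 1.1* (Liapounoff[9], Dvoretzky *et al.*[7]) — Given $u\in C$ and finitely many affine functions, there is a set at which they take the same values as at $u$.

The next lemma is the device behind Schwarz's theorem on second differences (Zygmund[13]).

*Lemma 1.2* — If a continuous function $G$ on an interval is not affine, then there are an interior point $y$, numbers $m$ and $c>0$, and a choice of sign such that
$$\pm[G(y+h)-G(y)-mh]\ge ch^2\quad\text{for all small }|h|.$$

PROOF : After subtracting a chord and possibly changing sign, $G$ vanishes at two points $y_1<y_2$ and is negative somewhere between them. For small $c>0$, the function $G(y)+c(y-y_1)(y_2-y)$ has an interior minimum on $[y_1,y_2]$. Take $y$ there. ∎

## 2. PSEUDOLINEAR $n$-SET FUNCTIONS WITH HEAVY DERIVATIVES

**Theorem 2.1** — For $F:\mathcal A^n\to\mathbb R$, statements (a), (b) and (c) are equivalent.

(a) $F$ is pseudolinear, and $DF_S$ is heavy for all $S$ in a dense subset of $\mathcal A^n$.

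(b) $F$ is pseudolinear, and $DF_S$ is heavy for every $S$.

(c) $F=\varphi/\tau$ is linear fractional, the density $a$ of $\varphi$ is heavy, and the density $b$ of $\tau$ satisfies
$$b\text{ is light},\qquad \omega_a(\delta)\,\omega_b(\delta)=o(\delta). \tag{2.1}$$

In particular, a pseudolinear function on $\mathcal A^n$ which is not linear fractional has its derivatives in $\bigcap_{p<2}L_p$ on a nonempty open set.

We deduce this from a local statement. The range of a nonconstant pseudolinear function $F$ is an interval. Let $J$ be its interior, and call the points of $J$ *levels*. A level $t$ is *heavy* if $DF_S$ is heavy for some $S$ with $F(S)=t$, and *light* otherwise.

**Theorem 2.2** — Let $F$ be nonconstant and pseudolinear on $\mathcal A^n$.

(i) If the heavy levels are dense in an open interval $I\subset J$, then every level in $I$ is heavy. Moreover, there are affine $\varphi,\tau$ such that $\tau>0$ and $F=\varphi/\tau$ on $F^{-1}(I)$.

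(ii) There is a dense open subset of $J$ each of whose components either consists of light levels or satisfies the conclusion of (i).

The idea is as follows. At a heavy level, $F$ can be changed by certain small amounts $h$ by altering a set of measure $O(h^2)$. A remainder $o(d)$ is then $o(h^2)$, so differentiability gives second order information. This settles the case in which all levels of $I$ are heavy (Lemma 2.5). A category argument, modelled on those used for uniqueness of trigonometric series[13], then shows that heaviness spreads from a dense set of levels to all of them.

In the lemmas, $F$ is nonconstant and pseudolinear. Part (i) of the first lemma is contained in Theorem 2.1 of [3]; we include a short proof.

*Lemma 2.1* — (i) $L_S(R)$ has the sign of $F(R)-F(S)$.

(ii) For $t\in J$, the functions $L_S$ with $F(S)=t$ are positive multiples of one affine function $\xi_t$.

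(iii) $F$ extends to a function $C\to[-\infty,\infty]$ such that
$$\operatorname{sign}\xi_t(u)=\operatorname{sign}(F(u)-t)\qquad(t\in J,\ u\in C), \tag{2.2}$$
and, for every fixed set $S$,
$$F(u)=F(S)+L_S(u)+o(\|u-S\|)\qquad(u\in C). \tag{2.3}$$

PROOF : (i) By symmetry it suffices to exclude $F(R)=F(S)$ with $L_S(R)=\lambda>0$. For small $\theta>0$, every set $U$ with $L_S(U)=\theta\lambda$ and $d(U,S)=\theta d(R,S)$ has $F(U)>F(S)+\theta\lambda/2$. Such sets exist by Lemma 1.1, so some set $T$ has $F(T)=F(S)+\theta\lambda/2$. The function $L_T$ is negative at $S$ and $R$, hence at $S+\theta(R-S)$. By Lemma 1.1 we can choose $U$ as above with $L_T(U)<0$. This contradicts $F(U)>F(T)$.

(ii) Two such functions have the same sign on sets, hence on $C$ by Lemma 1.1. They take both signs, so they vanish at a common inner point. Their zero hyperplanes agree near that point in $L_\infty$, and therefore coincide.

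(iii) By Lemma 1.1, $\xi_t(u)\le0$ implies $\xi_s(u)<0$ for all levels $s>t$. Put
$$F(u)=\sup\{t\in J:\xi_t(u)\ge0\},\qquad \sup\emptyset=\inf J .$$
This extends $F$, and $\xi_t(u)$ is positive for $t<F(u)$ and negative for $t>F(u)$.

Apply Lemma 1.1 to $L_S$, to $\|\cdot-S\|$, and to the functions $\xi_t$ at levels just below and just above $F(u)$, where such levels exist. We obtain sets $R$ with $L_S(R)=L_S(u)$, $d(R,S)=\|u-S\|$ and $F(R)$ tending to $F(u)$. This proves (2.3).

Suppose $\xi_t(u)>0$, and let $F(S)=t$. By (2.3), $w=S+\theta(u-S)$ has $F(w)>t$ for small $\theta>0$. For a level $s\in(t,F(w))$ we have $\xi_s(w)>0>\xi_s(S)$. Hence $\xi_s(u)>0$ and $F(u)\ge s>t$. The case $\xi_t(u)<0$ is symmetric, and (2.2) follows. ∎

We write $g_t$ for the density of $\xi_t$. Thus $t$ is heavy exactly when $g_t$ is heavy. By (2.2), functions $\xi_t$ with different $t$ are not proportional.

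Since $\xi_t$ takes both signs on sets, every level has a simple inner point. We shall also use the following fact about a given level $t$:
$$\text{if }\mu(N)\text{ is small enough and }U\subset N,\text{ some set }S\text{ has }F(S)=t\text{ and }S\cap N=U. \tag{2.4}$$
Indeed, take two sets at which $\xi_t$ has opposite signs and make both equal to $U$ on $N$. The signs persist, so $\xi_t$ vanishes at a convex combination of the two. Now apply Lemma 1.1 on $X\setminus N$.

For a compact interval $I_0\subset J$, choose sets $P,Q$ with $F(P)<\min I_0$ and $F(Q)>\max I_0$, and let $v=I_Q-I_P$. We *normalize on $I_0$* by rescaling the $\xi_t$ so that
$$\langle g_t,v\rangle=\xi_t(Q)-\xi_t(P)=1\qquad(t\in I_0).$$
For a set $S$ of level $t\in I_0$, define $\beta(S)>0$ by $L_S=\xi_t/\beta(S)$.

*Lemma 2.2* — With this normalization, $t\mapsto\xi_t(u)$ is continuous on $I_0$ for each $u\in L_\infty$. If $S$ is a set and $t=F(S)$ is interior to $I_0$, then
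$$\lim_{h\downarrow0}\xi_{t+h}(S)/h=-\beta(S). \tag{2.5}$$

PROOF : Let $w$ be an inner point of level $t$, and let $z\in L_\infty$ have $\langle g_t,z\rangle>0$. For small $\theta>0$ we have $F(w-\theta z)<t<F(w+\theta z)$. By (2.2),
$$|\xi_s(w)|<\theta\langle g_s,z\rangle\quad\text{for $s$ near $t$}.$$
Taking $z=v$ shows that $\xi_s(w)\to0$. The inequality also shows that positivity of $\langle g_s,z\rangle$ persists near $t$. Applying this to $\pm(z-cv)$, $c\in\mathbb R$, gives $\langle g_s,z\rangle\to\langle g_t,z\rangle$ for every $z$. Continuity follows.

The function $\xi_{t+h}$ vanishes at $S+\theta(Q-S)$, where
$$\theta=\frac{-\xi_{t+h}(S)}{\xi_{t+h}(Q)-\xi_{t+h}(S)}\to0 .$$
By (2.3), $h=\theta\,\xi_t(Q)/\beta(S)+o(\theta)$. This gives (2.5). ∎

We say that $F$ is *fractional on* an open interval $I\subset J$ if there are affine $\varphi,\tau$ such that $\varphi-t\tau$ is a positive multiple of $\xi_t$ for every $t\in I$. In that case, if $F(u)=t\in I$, then $\varphi(u)=t\tau(u)$, and $(t-s)\tau(u)>0$ for $s<t$ in $I$. So $\tau(u)>0$ and $F(u)=\varphi(u)/\tau(u)$.

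*Lemma 2.3* — Let $\varphi,\tau$ be affine with densities $a,b$.

(i) If $\tau>0$ on sets and (2.1) holds, then $\varphi/\tau$ is pseudolinear with proportional function $\tau(S)/\tau(R)$. Its derivative at $S$ is $(a-tb)/\tau(S)$, where $t=\varphi(S)/\tau(S)$.

(ii) If $F$ is fractional on $I$ by means of $\varphi,\tau$, then (2.1) holds. Moreover, $\varphi-t\tau$ is a positive multiple of $\xi_t$ for all $t\in\bar I\cap J$, and these levels are either all heavy or all light.

PROOF : With $t=\varphi(S)/\tau(S)$ we have
$$\frac{\varphi(R)}{\tau(R)}-t=\frac{\langle a-tb,R-S\rangle}{\tau(R)}=\frac{\langle a-tb,R-S\rangle}{\tau(S)}-\frac{\langle a-tb,R-S\rangle\langle b,R-S\rangle}{\tau(R)\tau(S)}. \tag{2.6}$$
Under (2.1) the last term is $o(d(R,S))$, which proves (i).

For (ii), let $F(S)=t\in I$. Differentiating along segments issuing from $S$ and using (2.3), we get $DF_S=(a-tb)/\tau(S)$. So the last term of (2.6) is $o(d(R,S))$.

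If $\sum\mu(D_k)<\infty$, then by (2.4) some set $S$ of level $t$ is disjoint from $D_k$ for all large $k$. Taking $R=S\cup D_k$ gives $\langle a-tb,D_k\rangle\langle b,D_k\rangle=o(\mu(D_k))$. Using subsequences and two values of $t$, we conclude that
$$\langle b,D\rangle^2=o(\mu(D)),\qquad\langle a,D\rangle\langle b,D\rangle=o(\mu(D))\qquad\text{as }\mu(D)\to0.$$
In particular $b$ is light.

Let $D,D'$ be disjoint sets of measure at most $\delta$. The numbers $\langle a,D\rangle\langle b,D'\rangle$ and $\langle a,D'\rangle\langle b,D\rangle$ have sum $o(\delta)$ and product $o(\delta^2)$, uniformly in $D,D'$. Hence each is $o(\delta)$. Splitting off $D\cap D'$ gives the same estimate for arbitrary $D,D'$, and (2.1) follows.

Let $t\in J$ be an endpoint of $I$, and normalize near $t$. The identity $\varphi-s\tau=\langle a-sb,v\rangle\xi_s$ passes to the limit $s=t$ by Lemma 2.2. The limiting factor is not zero, because $\varphi,\tau$ are linearly independent. Finally, $a-tb$ is heavy exactly when $a$ is heavy. ∎

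*Lemma 2.4* — Normalize on $I_0$, and let $t$ be a heavy level interior to $I_0$. There are positive numbers $h_k\to0$ and a set $S_0$ of level $t$ such that the affine functions
$$r_k=\frac1{h_k}\left[\frac{\xi_{t+h_k}}{\xi_{t+h_k}(S_0)}-\frac{\xi_{t-h_k}}{\xi_{t-h_k}(S_0)}\right]$$
satisfy $r_k(z)\to0$ for every simple $z\in L_\infty$ with $\xi_t(z)=0$. If in addition $z\in C$, then $\liminf_k|\xi_{t+h_k}(z)|/h_k>0$.

PROOF : The substitution $S\mapsto S\Delta\{g_t<0\}$ preserves all the notions involved, so we may assume $g_t\ge0$. Put $d\nu=g_t\,d\mu$. Take disjoint sets $E_k$ satisfying (1.1) for $g_t$, and let $E_0$ be the complement of their union. Fix $\rho>0$ and a simple $w$ of level $t$ with $2\rho\le w\le1-2\rho$. Define
$$\tilde\Gamma=\Big\{u\in C:\ \xi_t(u)=0,\ \ \rho\,\nu(E_k)\le\int_{E_k}u\,d\nu\le(1-\rho)\nu(E_k)\text{ for all }k\ge1\Big\},$$
and let $\Gamma$ be the family of sets in $\tilde\Gamma$. Then $\tilde\Gamma$ is convex and $\Gamma$ is closed. Apply Lemma 1.1 separately on $E_0,E_1,\dots$. It shows that the values of finitely many affine functions at a point of $\tilde\Gamma$ are also taken at a set in $\Gamma$. In particular $\Gamma\ne\emptyset$.

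*Step 1: a sequence of affine functions which is bounded at each point of $\Gamma$ is uniformly bounded on $\Gamma$.* We argue as in Nikodym's boundedness theorem. By Baire's theorem the sequence is bounded in absolute value by some $B$ on a ball of $\Gamma$, with centre $S_1$, say. There is $\theta\in(0,1)$ such that $\theta\mu(X)$ is less than the radius. For each $S\in\Gamma$, the preceding paragraph shows that the bound $B$ holds at $S_1+\theta(S-S_1)$. Hence the bound $2B/\theta$ holds at $S$.

By Step 1 and (2.5), $\beta\le\beta_0$ on $\Gamma$ for some constant $\beta_0$. Fix $S_0\in\Gamma$ and put
$$h_k=\rho^2\gamma\sigma_k/(2\beta_0),$$
considering only those $k$ for which $t\pm h_k\in I_0$.

*Step 2: $r_k(S)\to0$ for every $S\in\Gamma$.* Apply Lemma 1.1 to $w$ on each $E_k$, with the densities $g_t$, $g_tI_S$ and $g_tI_{S_0}$. This gives $T\in\Gamma$ such that, for $k\ge1$, each of
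$$E_k\setminus(S\cup T),\qquad E_k\cap S\cap T,\qquad E_k\setminus(S_0\cup T),\qquad E_k\cap S_0\cap T$$
has $\nu$-measure at least $\rho^2\nu(E_k)\ge2\beta_0h_k$.

Let $D=E_k\setminus(S\cup T)$. Since $\mu(D)=O(h_k^2)$, (2.3) gives
$$F(S+\theta I_D)=t+\theta\nu(D)/\beta(S)+o(h_k^2)$$
uniformly for $0\le\theta\le1$. For large $k$ the value at $\theta=1$ exceeds $t+h_k$. So $\xi_{t+h_k}$ vanishes at some $S+\theta I_D$, and there $\theta\nu(D)=\beta(S)h_k+o(h_k^2)$. Consequently
$$\xi_{t+h_k}(S)=-\frac{h_k\langle g_{t+h_k},D\rangle}{\nu(D)}\,[\beta(S)+o(h_k)].$$
The same formula, with the same $D$, holds for $T$. Hence $\xi_{t+h_k}(S)/\xi_{t+h_k}(T)=\beta(S)/\beta(T)+o(h_k)$. Comparing $S_0$ with $T$ in the same way, we obtain
$$\xi_{t+h_k}(S)/\xi_{t+h_k}(S_0)=\beta(S)/\beta(S_0)+o(h_k).$$
Subtracting fractions of $E_k\cap S\cap T$ and of $E_k\cap S_0\cap T$ gives the same relation at $t-h_k$. So $r_k(S)\to0$.

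*Step 3: simple functions.* Let $z\in C$ be simple and of level $t$. Partition $X$ by the sets $E_k$ and the values of $z$. Since $\nu$ is atomless, there is a measurable $\chi:X\to[0,1)$ which is uniformly distributed under $\nu$ on each cell of positive $\nu$-measure. Put
$$S^\theta=\{x:\ (\chi(x)+\theta)\bmod1<z(x)\}.$$
On each cell, $S^\theta$ and $z$ have the same $\nu$-integral. So $S^\theta$ has level $t$, and $S^\theta\in\Gamma$ if $z\in\tilde\Gamma$. By Fubini's theorem, $\xi(z)=\int_0^1\xi(S^\theta)\,d\theta$ for every affine $\xi$. Fatou's lemma and (2.5) now give
$$\liminf_k\,[-\xi_{t+h_k}(z)/h_k]\ge\int_0^1\beta(S^\theta)\,d\theta>0 .$$

If $z\in\tilde\Gamma$, then Steps 1 and 2 and bounded convergence give $r_k(z)\to0$. For an arbitrary simple zero $z$ of $\xi_t$, apply this to $w$ and to $w+\varepsilon(z-w)$ with small $\varepsilon>0$, and use that $r_k$ is affine. ∎

*Lemma 2.5* — If every level in an open interval $I\subset J$ is heavy, then $F$ is fractional on $I$.

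PROOF : *Step 1: the functions $\xi_t$, $t\in I$, span a two dimensional space $V$.* Normalize on a compact interval $I_0\subset I$. Put $x(t)=-\xi_t(P)\in(0,1)$ and $w_t=P+x(t)v\in C$. Then $\xi_s(w_t)=x(t)-x(s)$. So $w_t$ has level $t$, and the continuous function $x$ is strictly increasing.

Fix a set $R$ and put $y(t)=\xi_t(R)$. Suppose that $y$ is not an affine function of $x$. Lemma 1.2 gives an interior level $t$, numbers $m$ and $c>0$, and a sign such that
$$\pm[y(s)-y(t)-m(x(s)-x(t))]\ge c\,(x(s)-x(t))^2$$
for $s$ near $t$. With $z=R-y(t)v$ and $\Lambda(\xi)=\pm[\xi(z)+m\xi(w_t)]$, this reads $\Lambda(\xi_s)\ge c\,\xi_s(w_t)^2$.

Both $z$ and $w_t$ are simple zeros of $\xi_t$, so $\Lambda(r_k)\to0$ by Lemma 2.4. On the other hand $\xi_{t+h_k}(S_0)<0<\xi_{t-h_k}(S_0)$, and therefore
$$-\Lambda(r_k)\ge\frac{c\,\xi_{t+h_k}(w_t)^2}{h_k\,|\xi_{t+h_k}(S_0)|}.$$
The right side has positive lower limit, by (2.5) and Lemma 2.4. This is a contradiction.

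Thus $\xi_t(R)$ is affine in $x(t)$ for every $R$. Each $\xi_t$, $t\in I_0$, is therefore a linear combination of the two functions belonging to the endpoints of $I_0$. Since $I_0$ is arbitrary, Step 1 follows.

*Step 2: the dependence on $t$.* Take disjoint sets $E_k$ satisfying (1.1) for one of the densities $g_t$, $t\in I$. Define $\pi_k\in V^*$ by $\pi_k(\xi)=\frac12[\xi(E_k)-\xi(\emptyset)]$, and let $\alpha_k$ be its length in a fixed norm. Then $\alpha_k\to0$ and $\sigma_k=O(\alpha_k)$. Pass to a subsequence along which $\pi_k/\alpha_k$ converges. We can then choose a basis $\varphi,\tau$ of $V$ such that
$$a_k:=\pi_k(\varphi)\sim\alpha_k,\qquad b_k:=\pi_k(\tau)=o(\alpha_k).$$
By Lemma 1.1, split $E_k$ into sets $E_k^+$ and $E_k^-$, each carrying half the integral of each density from $V$.

At most one $\xi_t$ is proportional to $\tau$. Remove that level, if it exists, and let $I'$ be a component of what remains of $I$. For $t\in I'$, the function $\xi_t$ is a nonzero multiple of $\varphi-y(t)\tau$, where $y$ now denotes a continuous injective function on $I'$. Let $G$ be its inverse.

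Fix $t\in I'$ and write $y=y(t)$. By (2.4) there is a set $S$ of level $t$ which contains $E_k^-$ and misses $E_k^+$ for all large $k$. We have $\tau(S)\ne0$, since otherwise every member of $V$ would vanish at $S$. Hence $F=G(\varphi/\tau)$ near $S$. At $S\cup E_k^+$ and $S\setminus E_k^-$, the ratio $\varphi/\tau$ equals $y+\eta_k^+$ and $y-\eta_k^-$ respectively, where
$$\eta_k^\pm=\frac{a_k-yb_k}{\tau(S)\pm b_k}\sim\frac{\alpha_k}{\tau(S)},\qquad\eta_k^+-\eta_k^-=o(\alpha_k^2).$$
Since $L_S\in V$, its values at these two sets cancel. Differentiability gives
$$G(y+\eta_k^+)+G(y-\eta_k^-)-2G(y)=o(\sigma_k^2)=o(\alpha_k^2).$$
This rules out the inequality of Lemma 1.2 at $y$. As $t$ was arbitrary, $G$ is affine, and so $y(t)=y_0+y_1t$ on $I'$.

At a removed level $|y(t)|$ would tend to infinity, so $I'=I$. Replace $\varphi,\tau$ by $\varphi-y_0\tau$ and $y_1\tau$. Then $\varphi-t\tau$ is a nonzero multiple of $\xi_t$ throughout $I$. The multiplier has constant sign by Lemma 2.2, and we make it positive by changing the signs of $\varphi$ and $\tau$ if necessary. ∎

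PROOF OF THEOREM 2.2 : (i) Let $K$ be the closure in $I$ of the set of light levels in $I$. By Lemma 2.5 it suffices to prove that $K$ is empty. Suppose it is not, and normalize on a compact interval $I_0\subset I$ whose interior meets $K$.

*Step 1: a uniform estimate.* The family $Z=\{S:F(S)\in K\cap\operatorname{int}I_0\}$ is open in a closed subfamily of $\mathcal A$, so it is a Baire space. For a positive integer $m$, let $Z_m$ consist of those $S\in Z$ for which some $c\in[1/m,m]$ satisfies
$$|F(R)-F(S)-c\,\xi_{F(S)}(R)|\le d(R,S)\quad\text{whenever }d(R,S)<1/m .$$
The $Z_m$ cover $Z$, and they are closed in $Z$ by Lemma 2.2. Hence some $Z_m$ contains every $S\in Z$ with $d(S,S_*)<\delta_*$, for certain $S_*\in Z$ and $\delta_*>0$.

Put $t_*=F(S_*)$. Moving slightly from $S_*$ towards an inner point of level $t_*$, we find an inner point $u_*$ of that level with $\|u_*-S_*\|<\delta_*$. Choose $\eta>0$ so small that $U=\{u\in C:\|u-u_*\|<\eta\}$ has diameter less than $1/m$, and that $\|u-S_*\|<\delta_*$ and $F(u)\in\operatorname{int}I_0$ on $U$. Now set
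$$x(t)=-\xi_t(u_*),\qquad u_t=u_*+x(t)v,\qquad\text{so that}\quad\xi_s(u_t)=x(t)-x(s).$$
There are $\rho>0$ and an open interval $I_*\subset I_0$ containing $t_*$ on which $\rho\le u_t\le1-\rho$ and $\|u_t-u_*\|<\eta/2$. On $I_*$ we have $F(u_t)=t$, and $x$ is strictly increasing. Write $K_*=K\cap I_*$.

We claim that for each $t\in K_*$ there is $c(t)\in[1/m,m]$ with
$$|F(u)-t-c(t)\xi_t(u)|\le\|u-u_t\|\qquad(u\in U). \tag{2.7}$$
By compactness of $[1/m,m]$, it is enough to treat finitely many points $u^i\in U$. Put $e_i=u^i-u_t$ and
$$T_i(z)=z+(1-z)\frac{e_i^+}{1-u_t}-z\,\frac{e_i^-}{u_t},$$
where $e_i^\pm$ are the positive and negative parts of $e_i$. Then $T_i$ maps $C$ into $C$, and $T_i(u_t)=u^i$. The functions
$$\xi_t(z),\quad\|z-S_*\|,\quad\xi_t(T_iz),\quad\xi_{F(u^i)}(T_iz),\quad\|T_iz-z\|$$
are affine on $C$. Choose a set $S$ at which they have the same values as at $u_t$. Then $F(S)=t$ and $S\in Z_m$. Applying Lemma 1.1 to $T_iS$, we obtain sets $R_i$ with
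$$F(R_i)=F(u^i),\qquad\xi_t(R_i)=\xi_t(u^i),\qquad d(R_i,S)=\|u^i-u_t\|.$$
The definition of $Z_m$ now proves the claim.

*Step 2: a symmetric quantity.* Let $E$ be a set with $0<\sigma^2=\mu(E)<\eta/2$, where $\sigma>0$, and put $e=I_E/\sigma$. Define
$$\psi(t)=\langle g_t,e\rangle,\qquad\Psi(s,t)=\psi(s)\psi(t)\frac{s-t}{x(s)-x(t)}\qquad(s\ne t\text{ in }I_*),$$
and put $q(t)=\sqrt{c(t)}\,|\psi(t)|$ for $t\in K_*$. Note that $\Psi(s,t)=\Psi(t,s)$.

Let $M=m(m+\|v\|)$. Taking $u=u_s$ in (2.7) gives $|s-t|\le(m+\|v\|)|x(s)-x(t)|$. Hence
$$|\Psi(s,t)|\le Mq(s)q(t)\qquad(s\ne t\text{ in }K_*). \tag{2.8}$$

For $|\theta|\le\rho\sigma$, the point $u_t+\theta e$ lies in $U$. Call $s\in I_*\setminus\{t\}$ *reachable* from $t\in K_*$ if $F(u_t+\theta e)=s$ for such a $\theta$. In that case $\theta\psi(s)=x(s)-x(t)$, and (2.7) gives $|s-t-c(t)\theta\psi(t)|\le|\theta|\sigma$. Multiplying by $|\psi(t)/\theta|$, we obtain
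$$|\Psi(s,t)-q(t)^2|\le M\sigma q(t)\qquad(s\text{ reachable from }t). \tag{2.9}$$

*Step 3: $q$ cannot decrease quickly.* Given $\gamma>0$, put
$$\kappa=\gamma/(2M),\qquad\lambda=\rho\kappa/(2M),\qquad\ell=\lambda\sigma,$$
and assume $\sigma\le\kappa/(2M)$. In particular $M\sigma\le\gamma/4$.

If $q(t)\ge\kappa$, then $|c(t)\psi(t)|\ge\kappa/M$. By (2.7), the two values $F(u_t\pm\rho\sigma e)$ then lie on opposite sides of $t$, at distance at least $\ell$ from it. So every $s\in I_*$ with $0<|s-t|\le\ell$ is reachable from $t$.

Let $s\ne t$ be points of $K_*$ with $q(t)\ge\gamma$. Suppose that either $|s-t|\le\ell$, or no point of $K$ lies strictly between $s$ and $t$. We show that
$$q(s)\ge q(t)-2M\sigma-4M|s-t|/\lambda. \tag{2.10}$$

First let $|s-t|\le\ell$. Then (2.9) gives $\Psi(s,t)\ge q(t)^2/2$, and (2.8) gives $q(s)\ge\kappa$. So $t$ is also reachable from $s$. Using (2.9) in both directions, we get $|q(s)^2-q(t)^2|\le M\sigma(q(s)+q(t))$. Thus $|q(s)-q(t)|\le M\sigma$.

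Now let $|s-t|>\ell$, so that all levels strictly between $s$ and $t$ are heavy. By Lemmas 2.5 and 2.3, on the closed interval between them,
$$\varphi-r\tau=N(r)\xi_r,\qquad N(r)=\langle a-rb,v\rangle>0,$$
for some affine $\varphi,\tau$ with densities $a,b$. Hence $x(r)=[r\tau(u_*)-\varphi(u_*)]/N(r)$, and
$$x(r)-x(r')=\frac{W\,(r-r')}{N(r)N(r')}$$
with a constant $W>0$. It follows that $\Psi(r,r')=j(r)j(r')$, where $j(r)=\langle a-rb,e\rangle/\sqrt W$ is affine in $r$.

By (2.9), $|j(r)j(t)-q(t)^2|\le M\sigma q(t)$ for all $r$ in this interval with $|r-t|\le\ell$. The case $r=t$ is included by continuity. Therefore
$$\big||j(t)|-q(t)\big|\le M\sigma,\qquad|j'|\,\ell\,|j(t)|\le2M\sigma q(t).$$
Since $|j(t)|\ge q(t)/2$, the slope satisfies $|j'|\le4M/\lambda$.

If $j(s)\ne0$, then $\psi(s)\neq 0$, and all levels $r\ne s$ close enough to $s$ are reachable from $s$. Letting $r\to s$ in (2.9) gives $q(s)\ge|j(s)|-M\sigma$. This inequality is trivial if $j(s)=0$. Together these estimates prove (2.10).

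*Step 4: no point of $K_*$ is heavy.* Suppose that $t_0\in K_*$ is heavy. By (1.1) there is $\gamma>0$ such that $q(t_0)\ge2\gamma$ for sets $E$ of arbitrarily small measure. Let $t_1\in K_*$ satisfy $|t_1-t_0|\le\lambda\gamma/(16M)$. This bound does not depend on $E$.

Travel from $t_0$ to $t_1$ as follows. Move to the farthest point of $K$ that is within distance $\ell$ in the direction of $t_1$ and is not beyond $t_1$. If the only such point is the current one, move to the next point of $K$. Any two consecutive moves cover more than $\ell$, so there are at most $2|t_1-t_0|/\ell+1$ moves. The losses allowed by (2.10) add up to at most
$$8M|t_1-t_0|/\lambda+2M\sigma\le\gamma .$$
By induction, $q\ge\gamma$ at every point visited, and in particular at $t_1$. Since $\mu(E)$ can be arbitrarily small, $t_1$ is heavy.

Thus all points of $K$ near $t_0$ are heavy. The points of $I\setminus K$ are heavy as well. This is impossible, because $t_0$ lies in the closure of the light levels.

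*Step 5.* By hypothesis $I_*$ contains a heavy level, and by Step 4 this level is not in $K$. Since $t_*\in K_*$, its component in $I\setminus K$ has an endpoint in $K_*$. That endpoint is heavy by Lemmas 2.5 and 2.3(ii), contrary to Step 4. Hence $K=\emptyset$.

(ii) Let $O$ be the interior of the set of light levels. The heavy levels are dense in $J\setminus\bar O$. By (i), the set $O\cup(J\setminus\bar O)$ has the required property. ∎

PROOF OF THEOREM 2.1 : (a) $\Rightarrow$ (c) : The function $F$ is nonconstant and continuous, so its heavy levels are dense in $J$. By Theorem 2.2 and Lemma 2.5, $F$ is fractional on $J$. Lemma 2.3 gives (2.1) and shows that $a$ is heavy.

The family $F^{-1}(J)$ is dense in $\mathcal A$. Indeed, every $L_S$ is nonzero, so by Lemmas 1.1 and 2.1(i) there are sets arbitrarily close to $S$ at which $F$ differs from $F(S)$. By continuity, $\varphi=F\tau$ and $\tau\ge0$ on all sets. If $\tau(S)=0$, then every $\xi_t$ vanishes at $S$, which is impossible. Hence $\tau>0$ and $F=\varphi/\tau$.

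(c) $\Rightarrow$ (b) : This follows from Lemma 2.3(i), since $a-tb$ is heavy for every $t$.

(b) $\Rightarrow$ (a) : This is immediate. ∎

*Remark 2.1* : If a nonconstant linear fractional function $\varphi/\tau$ is pseudolinear, then it is fractional on $J$, by the proof of Lemma 2.1(ii). So Lemma 2.3 shows that a nonconstant linear fractional function is pseudolinear on $\mathcal A^n$ if and only if (2.1) holds. Example 2.1 of [3], which allows arbitrary $L_1$ densities, therefore needs this extra hypothesis when its domain is $\mathcal A^n$. For instance, on $X=(0,1)$ let $y(S)=\int_Sx^{-1/2}dx$. The function $y/(1+y)$ is not differentiable at $\emptyset$, because its remainder at $R=(0,\delta)$ is asymptotic to $-4\delta$.

*Remark 2.2* : The theorems concern functions on all of $\mathcal A^n$, with the remainder $o(d)$ of Definition 1.1. We make no claim for arbitrary convex subfamilies or for weaker notions of derivative.

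*Example 2.1* (*The threshold is exact*) — Let $f\ne0$ be any light function, and put $F(S)=\exp\langle f,S\rangle$. With $DF_S=F(S)f$, the remainder is $O(\omega_f(d)^2)=o(d)$. So $F$ is pseudolinear, and all its derivatives are positive multiples of $f$. It is not linear fractional: otherwise Lemma 1.1 would make $e^{c\theta}$, for some $c\ne0$, a linear fractional function of $\theta\in[0,1]$. Thus Theorem 2.1 fails if the positive multiples of even one nonzero light function are counted as heavy.

*Example 2.2* (*Density is needed*) — Let $X=(0,1)$ with Lebesgue measure, and let $Y\subset\mathbb R$ be any closed set containing $\mathbb R\setminus(0,2)$. We construct a pseudolinear function with $J=(0,2)$ whose set of heavy levels is exactly $Y\cap J$.

Choose a smooth $\varepsilon:\mathbb R\to[0,\infty)$ with $|\varepsilon'|\le1/4$ which is positive off $Y$ and vanishes to infinite order on $Y$. Put $g_t(x)=(x+\varepsilon(t)^2)^{-1/2}$. Direct integration gives
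$$\|g_s-g_t\|\le2|\varepsilon(s)-\varepsilon(t)|\le|s-t|/2 .$$
Hence the equation $t=\langle g_t,S\rangle$ has a unique solution $t=F(S)$. The number $\langle g_t,R\rangle-t$ has the sign of $F(R)-t$, and $0=F(\emptyset)\le F\le F(X)=2$.

With $t=F(S)$ and $h=F(R)-t$ we have
$$h=\langle g_t,R-S\rangle+\langle g_{t+h}-g_t,R\rangle, \tag{2.11}$$
and so $|h|\le2|\langle g_t,R-S\rangle|$.

If $t\in Y$, then $|h|\le4\sqrt{d(R,S)}$. The last term of (2.11) is at most $2\varepsilon(t+h)=o(d(R,S))$ in absolute value. So $DF_S=x^{-1/2}$, which is heavy.

If $t\notin Y$, then $s\mapsto g_s$ is smooth into $L_\infty$ near $t$, and $h=O(d(R,S))$. Now (2.11) gives $DF_S=g_t/(1-\langle\partial_tg_t,S\rangle)$, which is bounded.

In both cases $L_S(R)$ is a positive multiple of $\langle g_t,R\rangle-t$, so $F$ is pseudolinear. If $Y\ne\mathbb R$, then $F$ has both heavy and light derivatives. By Remark 2.1 and Lemma 2.3(i), it is then not linear fractional. So heaviness on a set of levels which is not dense does not suffice, however short the omitted interval.

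## 3. OPTIMIZATION PROBLEMS WHOSE OBJECTIVES HAVE HEAVY DERIVATIVES

We apply Theorem 2.1 to the problem

(P) Minimize $[F_1(S),\dots,F_k(S)]$ subject to $H_i(S)\le0$ for $i=1,\dots,m$, $\ S\in\mathcal A^n$,

where all the $F_j$ and $H_i$ are pseudolinear on $\mathcal A^n$.

The results on proper efficiency in [3] assume that a weighted sum $\sum\lambda_jF_j$ is pseudolinear. Remark 2.2 of [3] gives a sufficient condition for this, namely a common proportional function. Under an independence hypothesis, that condition is also necessary.

**Theorem 3.1** (*Weighted sums*) — Suppose that, for each $S$ in a dense subset of $\mathcal A^n$, every nontrivial linear combination of $DF_{1S},\dots,DF_{kS}$ is heavy. Then (a), (b) and (c) are equivalent.

(a) $\sum\lambda_jF_j$ is pseudolinear for some $\lambda_1,\dots,\lambda_k>0$.

(b) The $F_j$ are linear fractional with a common denominator.

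(c) The $F_j$ have a common proportional function.

PROOF : (a) $\Rightarrow$ (b) : By Theorem 2.1, $F_j=\varphi_j/\tau_j$. Modulo light functions, $DF_{jS}$ equals $a_j/\tau_j(S)$, where $a_j$ is the density of $\varphi_j$. So the $a_j$ are linearly independent modulo light functions.

Theorem 2.1 also gives $\sum\lambda_jF_j=\varphi/\tau$. Let $a$ be the density of $\varphi$. Comparing derivatives, we find that for every $S$,
$$a\equiv\sum_j\lambda_j\frac{\tau(S)}{\tau_j(S)}\,a_j\quad\text{modulo light functions}.$$
Hence each ratio $\tau/\tau_j$ is constant.

(b) $\Rightarrow$ (c) : If $\tau$ is the common denominator, then $\tau(S)/\tau(R)$ is a common proportional function, by Remark 2.1 and Lemma 2.3(i).

(c) $\Rightarrow$ (a) : Add the identities defining the proportional function. ∎

*Remark 3.1* : Ordinary linear independence of the derivatives is not enough. Let $\varphi,\tau$ be positive affine functions with bounded, linearly independent densities. Then $\log\varphi$, $-\log\tau$ and their sum are pseudolinear, but (b) fails.

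For objectives with heavy derivatives, proper efficiency needs no hypothesis on the weighted sum. The reason is that their proportional functions are automatically bounded above and away from zero, so the boundedness argument of Chew and Choo[5] applies.

A feasible $S^*$ is *properly efficient* if there is $B>0$ with the following property: whenever $S$ is feasible and $F_r(S)<F_r(S^*)$, some index $j$ satisfies $F_r(S^*)-F_r(S)\le B[F_j(S)-F_j(S^*)]$.

**Theorem 3.2** (*Proper efficiency*) — Suppose that each $F_j$ has a heavy derivative on a dense subset of $\mathcal A^n$. Let $S^*$ be feasible for (P). Assume that there are $\lambda_j>0$ and $y_i\ge0$ such that $y_iH_i(S^*)=0$ for all $i$, and
$$\Big\langle\sum_j\lambda_jDF_{jS^*}+\sum_iy_iDH_{iS^*},\,S-S^*\Big\rangle\ge0\quad\text{for all }S .$$
Then $S^*$ is properly efficient.

PROOF : Let $S$ be feasible. Since $y_iH_i(S)\le y_iH_i(S^*)$, Lemma 2.1(i) gives $y_i\langle DH_{iS^*},S-S^*\rangle\le0$; for constant $H_i$ this is trivial. Write $F_j=\varphi_j/\tau_j$ as in Theorem 2.1. By Lemma 2.3(i),
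$$\sum_j\lambda_j\frac{\tau_j(S)}{\tau_j(S^*)}\,[F_j(S)-F_j(S^*)]\ge0 .$$
An affine function attains its extreme values on sets, so the weights in this sum lie in a fixed interval $[c,c']\subset(0,\infty)$. If $F_r(S)<F_r(S^*)$, it follows that
$$c\,[F_r(S^*)-F_r(S)]\le kc'\max_j\,[F_j(S)-F_j(S^*)].$$
So $B=kc'/c$ has the required property. ∎

## REFERENCES

1. J. Appell and P. P. Zabrejko, *Nonlinear Superposition Operators*, Cambridge University Press, 1990.
2. R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*, Princeton University Press, 1974.
3. D. Bhatia and P. Kumar, *Indian J. pure appl. Math.* **28** (1997), 439-53.
4. E. D. Bolker, *Trans. Amer. Math. Soc.* **124** (1966), 292-312.
5. K. L. Chew and E. U. Choo, *Math. Prog.* **28** (1984), 226-39.
6. H. W. Corley, *J. Math. Anal. Appl.* **127** (1987), 193-205.
7. A. Dvoretzky, A. Wald and J. Wolfowitz, *Pacific J. Math.* **1** (1951), 59-74.
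8. V. I. Ivanov, *Characterizations of pseudolinear and semistrictly quasilinear functions*, arXiv:2509.02497 (2025).
9. A. Liapounoff, *Izv. Akad. Nauk SSSR Ser. Mat.* **4** (1940), 465-78.
10. R. J. T. Morris, *J. Math. Anal. Appl.* **70** (1979), 546-62.
11. T. Rapcsák, *European J. Oper. Res.* **50** (1991), 353-60.
12. M. Väth, *Degeneracy results for fully nonlinear integral operators*, arXiv:1908.09934 (2019).
13. A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959, Chapter IX.
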